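# Probabilistic Compositional Models: finding a low-dimensional structure is NP-hard even when one exists

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compositional model, like a Bayesian network, builds a multidimensional distribution from low-dimensional tables taken in a suitable order. This paper shows that such an order is hard to find, even if huge tables are tolerated. Let a strictly positive distribution of $n$ four-valued variables be given as a Markov network of bounded degree. It is NP-hard to tell whether it has an exact model with tables of dimension at most 8, or is at inverse polynomial distance from every model on the same variables with tables of dimension at most $n^{1-\varepsilon}$. Unless NP = RP, Bayesian networks with at most seven parents, bounded degree and nearly uniform conditional probabilities cannot be learned in polynomial time, even to total variation distance 0.99, if the output must be a network with explicit tables on the observed variables. Faithfulness is not assumed. Finally, it is PSPACE-hard to decide whether two 8-dimensional models of one distribution can be converted into each other by transpositions that keep the dimension low.

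*Keywords:* compositional model, Bayesian network, structure learning, equivalence problem, computational complexity

## 1. Introduction

A distribution of many variables can be stored economically if it can be assembled from small pieces. Compositional models [13] use a sequence of low-dimensional tables for this purpose, and Bayesian networks use an acyclic graph. Both rest on an ordering of the variables, and a poor ordering can make the tables exponentially large.

Kratochvíl [14] solved the *equivalence problem* for the structures of compositional models. He gave a unique representative of every equivalence class and elementary operations that connect its members (see [4] for the graphical counterpart). One motivation was the development of learning algorithms. A learner, however, faces one particular distribution, and this distribution may fit many structures that are not equivalent. Two questions arise. If a distribution has a low-dimensional model, can we find one? If it has two, can we pass from one to the other by elementary operations?

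There are reasons to hope for a positive answer to the first question. Trees can be learned efficiently [7]. For a bounded number of parents, polynomially many samples suffice [3]. A network of bounded degree with probabilities bounded away from zero can be learned in polynomial time in the form of a Markov network [1], so that only the conversion to a directed form is missing. If the distribution is *faithful* to a graph of bounded degree, that is, has no independencies beyond those of the graph, then polynomially many independence tests recover the structure [19].

The known hardness results concern optimization. It is NP-hard to maximize a Bayesian score [5] or to approximate the best polytree within some constant factor [9]. The closest result is due to Chickering, Heckerman and Meek [6]. They showed that it is NP-hard to minimize the number of parameters of a network representing a given distribution, even with an independence oracle. A promise version is in [2]. These two results leave room for an algorithm that returns a network a few times larger than the best one.

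We exclude such an algorithm, unless P = NP, for strictly positive distributions of four-valued variables. It is NP-hard to distinguish dimension 8 from dimension $n^{1-\varepsilon}$ (Theorem 5.1). Since dimension $n$ always suffices, the gap is almost the largest possible. Unless NP = RP, no polynomial-time learner finds even a very rough directed model of a bounded-degree network with nearly uniform tables (Theorem 5.3). The second question is PSPACE-hard, with the same gap (Theorem 5.4).

All models in these results use the given variables only, and faithfulness is not assumed. The hard distributions are easy to sample, to evaluate and to test for independence. The whole difficulty lies in the ordering.

## 2. Basic concepts

Throughout, $N$ is a set of $n$ variables with four values each. The marginal of a distribution $\pi$ on $V\subseteq N$ is $\pi_V$. The distance of two distributions is $\|\pi-\kappa\|=\frac12\sum_x|\pi(x)-\kappa(x)|$. For matrices, $\|\cdot\|$ is the spectral norm. We write $[m]=\{1,\dots,m\}$.

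### 2.1. Generating sequences

The *composition* of distributions $\pi_1$ on $K_1$ and $\pi_2$ on $K_2$ is
$$\pi_1\triangleright\pi_2=\frac{\pi_1\pi_2}{(\pi_2)_{K_1\cap K_2}},$$
with $0/0=0$. It is defined if $(\pi_1)_{K_1\cap K_2}$ vanishes wherever the denominator does. A *generating sequence* consists of distributions $\pi_1,\dots,\pi_t$ on sets $K_1,\dots,K_t$ with union $N$, called *columns*. It represents $\pi_1\triangleright\dots\triangleright\pi_t$, evaluated from the left. Its *dimension* is $\max_i|K_i|$.

Put $R_i=K_i\setminus(K_1\cup\dots\cup K_{i-1})$. The sequence *induces* every ordering of $N$ that lists $R_1$ first, then $R_2$, and so on. An initial part of an ordering is a *prefix*, and $V_a$ denotes the prefix that ends with $a$.

**Observation 2.1.** *If a sequence of dimension at most $w$ represents $\kappa$, then for every induced ordering*
$$\kappa(x)=\prod_{a\in N}\kappa_a(x_a\mid x_{pa(a)}),$$
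*where each $\kappa_a$ is a conditional distribution and $pa(a)$ consists of at most $w-1$ predecessors of $a$. Conversely, given such a product, the marginals of $\kappa$ on the sets $\{a\}\cup pa(a)$ form a generating sequence for $\kappa$.*

For the first part, let $pa(a)$ be the predecessors of $a$ in the first column containing $a$, and use the chain rule. Thus models of dimension at most $w$ are Bayesian networks with at most $w-1$ parents.

**Definition 2.2.** *The class $\mathcal C(\Delta,\eta)$ consists of the distributions of Bayesian networks in which every variable has at most 7 parents and at most $\Delta$ children, and all conditional probabilities are within $\eta$ of $1/4$. A* Markov network of degree $\Delta$ *is a list of positive rational factors, each on at most four variables, with every variable in at most $\Delta$ factors. It represents their normalized product.*

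### 2.2. Transpositions

Let $\pi$ be strictly positive and fix an ordering. Every variable $a$ has a smallest set $pa(a)$ of predecessors given which it is independent of the other predecessors [17]. The resulting sequence of marginals is the *canonical sequence* of the ordering. A *transposition* exchanges two successive variables and changes only their two columns. It is the counterpart, for a fixed distribution, of the transpositions in [14].

Our lower bounds allow more powerful moves. Two orderings are *$r$-close* if they coincide after the deletion of at most $r$ variables. Two sequences are $r$-close if they induce $r$-close orderings. An elementary operation of [14] takes a sequence of dimension $w$ to a $2w$-close one.

### 2.3. Formulas

A *formula* is a conjunction of clauses in which every clause has at most three literals, on distinct atoms, and every atom occurs at most four times. Two satisfying assignments are *connected* if one can pass between them through satisfying assignments, changing one atom at a time (cf. [10]).

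**Assertion 2.3.** *Satisfiability of formulas is NP-complete [21]. Deciding whether two given satisfying assignments are connected is PSPACE-complete [11].*

The second statement is the configuration-to-configuration problem of [11] for simple AND/OR constraint graphs. The orientation of an edge is an atom, an OR vertex is a clause of length three, and an AND vertex is two clauses of length two.

An *implicant* is a set $\rho$ of literals that meets every clause and contains no complementary pair. The assignments extending $\rho$ satisfy the formula and lie in one connected component, denoted $[\rho]$. If $\rho\subseteq\rho'$ are implicants, then $[\rho]=[\rho']$.

### 2.4. Expanders

Expanders are a standard means of making gadgets robust [16]. We use the following ones.

**Assertion 2.4** ([15], [8]). *Fix $d\ge3$. For every $m$ one can construct, in time polynomial in $m$, a $d$-regular bipartite multigraph $G_d$ with both parts indexed by $[m]$, whose biadjacency matrix divided by $d$ is*
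$$Q=\tfrac1m\mathbf 1\mathbf 1^{\top}+E,\qquad \|E\|\le\omega:=2\sqrt{d-1}/d .$$

Put $g=1/400$, and let $\ell=O(\log m)$ be the least integer with $(1+g)^{2\ell}>4m/g^2$.

**Lemma 2.5.** *Let $I$ and $J$ be sets of left and right vertices whose submatrix satisfies $\|Q_{IJ}\|\ge\omega+g$. Then there is $U\subseteq J$ with $|U|\ge g^2m/4$, any two vertices of which are joined by a walk of length $2\ell$ inside $I\cup J$.*

*Proof.* Let $\tau=\|Q_{IJ}\|$ and let $f$ be a corresponding unit right singular vector. Then $\tau\le\sum_j|f_j|/\sqrt m+\omega$, so $\sum_j|f_j|\ge g\sqrt m$. Put $U=\{j:|f_j|\ge g/(2\sqrt m)\}$. We have $\sum_{j\in U}|f_j|\ge g\sqrt m/2$, and the Cauchy–Schwarz inequality gives $|U|\ge g^2m/4$.

The matrix $Q_{IJ}$ is within $\omega$ of a matrix of rank one, so its other singular values are at most $\omega$. For $j,j'\in U$, the corresponding entry of $(Q_{IJ}^\top Q_{IJ})^\ell$ therefore has absolute value at least $\tau^{2\ell}g^2/(4m)-\omega^{2\ell}$. This is positive because $\tau\ge(1+g)\omega$. A non-zero entry yields the required walk. □

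## 3. Chain distributions

We now introduce distributions in which summing out a variable has two effects. It removes one factor, and it ties together the other factors that contain the variable. The reduction exploits the competition between these effects.

**Definition 3.1.** *A* chain system *consists of variables called* nodes *and of* chains. *A chain has*

- *a set $O$ of one, two or three nodes, called its* owners,
- *a non-empty list $e_1,\dots,e_t$ of pairs of nodes, called its* edges,
- *further variables $y_1,\dots,y_t$, used by no other chain, where $y_j$ is called the* link *of $e_j$.*

*No node owns two chains. The set $N$ consists of all nodes and links.*

The four values of a node $v$ and of a link $y$ are written as pairs:
$$(s_v,z_v)\in\{(0,0),(1,0),(1,1),(1,-1)\},\qquad (z_y,z'_y)\in\{(0,0),(-1,0),(0,-1),(1,1)\}.$$
We call $s_v$ a *spin* and the other coordinates *switches*. Under the uniform distribution,
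$$\mathbb E s_v=\tfrac34,\qquad \mathbb E[z_v\mid s_v]=0,\qquad \mathbb Ez_y=\mathbb Ez'_y=0,\qquad \mathbb Ez_yz'_y=\tfrac14. \tag{3.1}$$

Fix a rational constant $0<\theta\le1/2$. A chain has the factors
$$f_0=1+\theta z_{y_1}\prod_{v\in O}z_v,\qquad f_j=1+\theta z'_{y_j}z_{y_{j+1}}\prod_{v\in e_j}s_v\quad(1\le j\le t),$$
where $z_{y_{t+1}}$ means 1. Every switch occurs in at most one factor. The *chain distribution* $\pi$ is $4^{-n}$ times the product of all factors of all chains. Lemma 3.3 will show that it is normalized.

Assume that every chain has at most $\Delta$ factors and that every variable occurs in at most $\Delta$ factors. Put $\Lambda=((1+\theta)/(1-\theta))^\Delta$. Changing one variable changes $\pi$ by a factor of at most $\Lambda$. Hence
$$\frac1{4\Lambda}\le\pi(x_a\mid x_Z)\le\frac\Lambda4\qquad\text{for all }Z\subseteq N\setminus\{a\}. \tag{3.2}$$

**Example 3.2.** *A chain with owner $w$ and one edge $\{u,v\}$ contributes $(1+\theta z_wz_y)(1+\theta z'_ys_us_v)$. Averaging over $y$ leaves $1+\theta^2z_ws_us_v/4$, so $u$ and $v$ still interact. Averaging over $w$ as well removes the chain, whatever other factors contain $s_w$.*

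### 3.1. Marginals

Fix $V\subseteq N$. Call its variables *present* and the others *absent*. Cut the list $f_0,\dots,f_t$ of every chain between $f_{j-1}$ and $f_j$ whenever $y_j$ is present. The pieces are *segments*. The segment containing $f_0$ is *dead* if some owner of the chain is absent. All other segments are *live*.

The *switches of a live segment* $\sigma$ are those switches in its factors that belong to present variables. There is at least one. Let $Z_\sigma$ be their product, and let $T_\sigma$ be the union of the edges of $\sigma$. If $\sigma$ has $k$ factors, put $\theta_\sigma=\theta^k4^{1-k}$.

**Lemma 3.3.** *For every $V\subseteq N$,*
$$\pi_V=4^{-|V|}\,\mathbb E\prod_{\sigma\text{ live}}\Bigl(1+\theta_\sigma Z_\sigma\prod_{v\in T_\sigma}s_v\Bigr), \tag{3.3}$$
*where the expectation is over the spins of the absent nodes, taken independent with mean $3/4$. In particular, $\pi$ has total mass one.*

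*Proof.* By (3.1), the average of $(1+\alpha z_y)(1+\alpha' z'_y)$ over an absent link $y$ is $1+\alpha\alpha'/4$. Apply this to all absent links and use $s_v^2=s_v$. Every segment becomes a single factor of the displayed form. The factor of a dead segment contains the switch $z_v$ of an absent owner, which occurs nowhere else. Averaging over $z_v$ given $s_v$ replaces this factor by 1. For $V=\emptyset$ no segment is live, which proves the last claim. □

### 3.2. Trails

Independencies can be read from (3.3) by a criterion in the spirit of d-separation [17] and of the trails used in [14]. We also need a quantitative converse.

**Definition 3.4.** *Two live segments are* adjacent *if they contain a common absent node. A* $V$-trail *of length $r+1$ between distinct present variables $a,b$ is a sequence $\sigma_0,\dots,\sigma_r$ of live segments in which successive members are adjacent, $a$ occurs in $\sigma_0$, and $b$ occurs in $\sigma_r$.*

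For $a\in V$, the *error* of a conditional distribution $\kappa_a(x_a\mid x_{V\setminus a})$ is
$$\operatorname{err}(\kappa_a)=\|\pi_V-\pi_{V\setminus a}\,\kappa_a\| .$$
It equals the expected distance, under $\pi$, between $\kappa_a$ and the true conditional distribution of $a$.

**Lemma 3.5.**

*(i) Let $V$ be the disjoint union of $A$, $A'$ and $Z$. If no $V$-trail joins $A$ to $A'$, then $A\perp\!\!\!\perp A'\mid Z$ under $\pi$.*

*(ii) There is $\gamma=\gamma(\theta,\Delta)\in(0,1)$ with the following property. If a $V$-trail of length at most $L$ joins $a$ to $b$, and $\kappa_a$ does not depend on $x_b$, then $\operatorname{err}(\kappa_a)\ge\gamma^L$.*

*Proof.* (i) The expectation in (3.3) factorizes over the connected classes of the adjacency relation. No class contains variables from both $A$ and $A'$.

(ii) We switch off everything around the trail and compute a determinant. Take a shortest trail $\sigma_0,\dots,\sigma_r$. Among its segments, $a$ occurs only in $\sigma_0$, $b$ occurs only in $\sigma_r$, and only successive ones are adjacent. Let $\mathcal O$ be the set of the other live segments that contain $a$, $b$ or an absent node of the trail. Let $W$ consist of the present variables, other than $a$ and $b$, that occur in the trail or in $\mathcal O$. Then $|W|=O(r+1)$, with a constant depending on $\Delta$.

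Fix the values of $W$ so that all its spins are 1, its switches on the trail are non-zero, and its other switches are zero. The lists of values allow this. For $a$, keep two values. The value *off* is $(0,0)$. In the value *on*, the coordinates of $a$ occurring in $\sigma_0$ are non-zero and its other switches are zero. Do the same for $b$ and $\sigma_r$. Let $\mathcal E$ be the event that $W$ has the fixed values and each of $a,b$ is off or on. By (3.2),
$$\pi(\mathcal E)\ge(4\Lambda)^{-|W|-2}.$$

On $\mathcal E$, every segment of $\mathcal O$ has a zero switch and contributes the factor 1. The remaining live segments outside the trail contain neither $a$, nor $b$, nor an absent node of the trail. Hence, on $\mathcal E$,
$$\pi_V(x)=F(x_{V\setminus\{a,b\}})\,M(\xi_0,\xi_{r+1}),\qquad M(\xi_0,\xi_{r+1})=\mathbb E\prod_{k=0}^r(1+t_k\xi_k\xi_{k+1}),$$
for some $F>0$. Here $\xi_0,\xi_{r+1}\in\{0,1\}$ indicate whether $a,b$ are on. For $1\le k\le r$, $\xi_k$ is the product of the absent spins shared by $\sigma_{k-1}$ and $\sigma_k$. Finally $t_k=\pm\theta_{\sigma_k}(3/4)^{j_k}$, where $j_k$ counts the absent nodes of $\sigma_k$ that lie in no other segment of the trail.

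The variables $\xi_1,\dots,\xi_r$ are independent, with means $q_k\in[(3/4)^{2\Delta},3/4]$. So $M$ is a product of the matrices $\left(\begin{smallmatrix}1&1\\1&1+t_k\end{smallmatrix}\right)$ and $\operatorname{diag}(1-q_k,q_k)$, and
$$\det M=\prod_{k=0}^rt_k\prod_{k=1}^rq_k(1-q_k).$$
The entries of $M$ are positive, and their sum $|M|$ is at most $2^{r+3}$.

For fixed $x_{V\setminus\{a,b\}}$, the function $\pi_{V\setminus a}\kappa_a$ is a matrix of rank at most one in $(x_a,x_b)$. The entrywise $\ell_1$-distance of $M$ from any such matrix is at least the smaller singular value of $M$, and hence at least $|\det M|/|M|$. Summing over $x_{V\setminus\{a,b\}}$ gives
$$\operatorname{err}(\kappa_a)\ge\frac{\pi(\mathcal E)\,|\det M|}{2|M|^2}\ge\gamma^{r+1}$$
for a suitable $\gamma(\theta,\Delta)$. □

**Remark 3.6.** *For fixed $\theta$ and $\Delta$, chain distributions are computationally easy in several respects.*

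- *By (ii) and weak union, the condition in (i) is also necessary. Every independence query can thus be answered in polynomial time.*
- *There are at most $2|V|$ live segments, so (3.3) gives the marginals of bounded dimension in polynomial time.*
- *Averaging over all switches shows that the spins are independent under $\pi$, with mean $3/4$. Given the spins, the switches of different chains are independent, and each chain has boundedly many of them. So $\pi$ can be sampled in polynomial time with exponentially small error.*

## 4. The distribution of a formula

Let $\Phi$ be a formula with atoms $X_1,\dots,X_\nu$ and $\mu$ clauses, and put $|\Phi|=\nu+\mu$. As in [6], local choices will be tied together by the need for a single global ordering. To obtain a large gap, we encode each choice by a *layer* of $m$ nodes $A[1],\dots,A[m]$.

### 4.1. Construction

Let $d=4\cdot10^6$. We say that layers $O_1,\dots,O_k$ jointly *guard* some target layers when the following chains are introduced. For each $i\in[m]$ there is one chain with owners $O_1[i],\dots,O_k[i]$. It has the edge $\{A[j],A[j']\}$ for every target $A$ and every two distinct neighbours $j,j'$ of the left vertex $i$ in $G_d$. These are the *guard edges*.

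There is a layer $L_\lambda$ for every literal $\lambda$ and a layer for every occurrence of a literal in a clause. There are also *backbone* layers $B_1,\dots,B_{3\nu+\mu}$. The chains are as follows.

1. $L_\lambda$ guards the layers of the occurrences of $\lambda$, if there are any.
2. The occurrence layers of the $k$-th clause jointly guard $B_{3\nu+k}$.
3. $B_{j+1}$ guards $B_j$ for $1\le j<3\nu+\mu$.
4. Split $G_3$ into three perfect matchings $\varphi_1,\varphi_2,\varphi_3:[m]\to[m]$. For $k\le\nu$, $j\le3$ and $i\in[m]$, append the *conflict edge* $\{L_{X_k}[i],L_{\neg X_k}[\varphi_j(i)]\}$ as the last edge of the chain owned by $B_{3(k-1)+j}[i]$. For $B_1$ this creates chains with one edge.

Let $\pi=\pi_{\Phi,m}$ be the chain distribution of this system. It has $n$ variables, where $m\le n=O(m|\Phi|)$. The number of factors of a chain, and the number of factors containing a variable, are at most an absolute constant $\Delta_0$. From now on $\Delta=(4\Delta_0)^2$. Given $\eta>0$, we choose $\theta$ so small that both bounds in (3.2) are within $\eta$ of $1/4$.

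The intended behaviour is this. A guarded layer has to come before one of its guards, and one of two opposite literals has to come before the early backbone layers. Since every clause needs a literal after a late backbone layer, the late literals will satisfy $\Phi$.

### 4.2. From assignments to orderings

**Definition 4.1.** *An ordering $<$ of $N$ is* regular *if*

*(R1) in every chain, $y_t<\dots<y_1<v$ for at least one owner $v$;*

*(R2) both endpoints of every guard edge precede its link;*

*(R3) at least one endpoint of every conflict edge precedes its link.*

**Lemma 4.2.** *The canonical sequence of a regular ordering has dimension at most 8. If such an ordering exists, then $\pi\in\mathcal C(\Delta,\eta)$.*

*Proof.* Take $V=V_a$. By Lemma 3.5(i), it suffices to count the variables joined to $a$ by a $V$-trail.

By (R1), every live segment is a single factor. The factor $f_0$ is live exactly when all owners are present, and $f_j$ with $j\ge1$ exactly when $y_j$ is present. By (R2) and (R3), a live factor with an absent node belongs to a conflict edge and has just one absent node. Thus a connected class of live segments is either a single factor or a set of at most three conflict factors around one absent node. A conflict factor has three variables, since it is the last in its chain.

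Let $a$ be a link $y_j$. Then $f_{j-1}$ is not live, by (R1). The class of $f_j$ has at most six present variables, so $|pa(a)|\le5$.

Let $a$ be a node. By (R2), it lies in no live factor of a guard edge. By (R3), a live conflict factor containing $a$ has no absent node. There are at most three such factors, with two other variables each. The factor $f_0$ owned by $a$ adds one link and the other owners. Nodes of literal layers share no chain with other owners, so $|pa(a)|\le7$ for them. All other nodes lie on no conflict edge, so $|pa(a)|\le3$ for them.

In every case, a parent and its child lie in one factor or in two intersecting factors. Hence a variable has at most $(4\Delta_0)^2$ children. The bounds on the conditional probabilities follow from (3.2). □

For an implicant $\rho$, define an ordering $<_\rho$ in four stages. The links of each chain are always listed as $y_t,\dots,y_1$.

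1. For every literal $\lambda\notin\rho$, list its occurrence layers, then the links of the chains owned by $L_\lambda$, then $L_\lambda$.
2. For $j=1,\dots,3\nu+\mu$, list the links of the chains owned by $B_j$, then $B_j$.
3. List the links of the chains owned by occurrence layers.
4. Treat the literals $\lambda\in\rho$ as in stage 1.

**Lemma 4.3.** *The ordering $<_\rho$ is regular. If satisfying assignments $\alpha,\alpha'$ are connected, then $<_\alpha$ can be turned into $<_{\alpha'}$ by transpositions through regular orderings.*

*Proof.* Every clause has an occurrence layer in stage 4, which gives (R1) for its chains. One of two opposite literals is in stage 1, which gives (R3). The other requirements are immediate.

For the second claim we may assume that $\alpha$ and $\alpha'$ differ in one atom. Their common literals form an implicant $\rho$, because no clause contains both literals of that atom. By symmetry, it is enough to join $<_\alpha$ to $<_\rho$.

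These two orderings satisfy (R1)–(R3) with the same witnesses. For a chain of a clause, choose an owner whose literal is in $\rho$. For a conflict edge, choose the endpoint whose literal is false under $\alpha$. Any two orderings can be joined by transpositions that never reverse a pair on which they agree. Such transpositions preserve all the witnesses. □

### 4.3. From orderings to assignments

An arbitrary ordering may split and interleave the layers. We show that it either encodes an implicant or forces a large table. Put $\beta=1/200$ and $c=g^2/(32\Delta)<\beta$, and assume $m\ge1/c$.

**Definition 4.4.** *An ordering is* bad *if some variable $a$ is joined to at least $cm$ variables by $V_a$-trails of length at most $6\ell$. Otherwise it is* good.

**Lemma 4.5.** *There is an integer $C=C(\eta)$ with the following property. Every bad ordering has a variable $a$ such that, for $V=V_a$, every $\kappa_a$ depending on fewer than $cm$ predecessors has error at least $2m^{-C}$. Consequently, if a sequence of dimension at most $cm$ represents $\kappa$ and $\|\pi-\kappa\|<m^{-C}$, then all orderings it induces are good.*

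*Proof.* Take $a$ from Definition 4.4. Such a $\kappa_a$ ignores one of the $cm$ variables. By Lemma 3.5(ii), its error is at least $\gamma^{6\ell}$, and this is at least $2m^{-C}$ for a suitable $C$.

For $\kappa_a$ from Observation 2.1 we have $\kappa_V=\kappa_{V\setminus a}\kappa_a$. Theref$$\operatorname{err}(\kappa_a)\le\|\pi_V-\kappa_V\|+\|\kappa_{V\setminus a}-\pi_{V\setminus a}\|\le2\|\pi-\kappa\|,$$
which proves the second claim. □

For a prefix $V$ and a layer $A$, let $h(A)$ be the fraction of the nodes of $A$ that are absent.

**Lemma 4.6.** *Let $V$ be a prefix of a good ordering.*

*(i) If $O_1,\dots,O_k$ jointly guard $A$ and $h(A)\ge\beta$, then $h(O_1)+\dots+h(O_k)>1-\beta$.*

*(ii) If $h(B_j)<\beta$ for all $j\le3\nu$, then no atom $X$ has both $h(L_X)\ge1-2\beta$ and $h(L_{\neg X})\ge1-2\beta$.*

*Proof.* Call an edge *active* if its endpoints are absent and all owners of its chain are present. We first show that a violation of either claim gives a set $U$ of at least $g^2m/4$ nodes, any two of which are joined by a path of at most $2\ell$ active edges.

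Suppose that (i) fails. Let $I$ index the chains of this guard whose owners are all present, and let $J$ index the absent nodes of $A$. Both sets have at least $\beta m$ elements. For $G_d$ we have $\omega\le1/1000$, and so
$$\|Q_{IJ}\|\ge\sqrt{|I||J|}/m-\omega\ge\beta-\omega\ge\omega+g .$$
Lemma 2.5 applies. Two distinct vertices of $J$ with a common neighbour in $I$ are joined by an active edge, so we obtain $U$.

Suppose that (ii) fails for $X$. Let $I$ index the absent nodes of $L_X$ whose three conflict edges all have present owners. Let $J$ index the absent nodes of $L_{\neg X}$. Then $|I|\ge(1-5\beta)m$ and $|J|\ge(1-2\beta)m$. The matrix $Q$ of $G_3$ is doubly stochastic, so the entries of $Q_{IJ}$ sum to at least $(1-7\beta)m$. Hence
$$\|Q_{IJ}\|\ge0.965>2\sqrt2/3+g .$$
All edges of $G_3$ between $I$ and $J$ correspond to active edges, so Lemma 2.5 again gives $U$.

Now fix one such path for every pair in $U$. Let $\Sigma$ be the set of segments containing the edges of these paths. They are all live. Let $H\subseteq V$ be the set of variables to which their switches belong. A segment contains at most $2\Delta$ nodes of $U$ and has at least one switch, and a variable has at most two switches. Thus
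$$|H|\ge|U|/(4\Delta)\ge2cm .$$

Let $a$ be the last variable of $H$, so that $H\subseteq V_a\subseteq V$. The members of $\Sigma$ remain live segments for $V_a$, because the variables carrying their switches remain present. The nodes of the paths remain absent. Any two edges of the chosen paths are connected through at most three of these paths. So $a$ is joined to every other variable of $H$ by a $V_a$-trail of length at most $6\ell$. As $|H|-1\ge cm$, the ordering is bad, a contradiction. □

Call a prefix *critical* if $1/4\le h(B_{3\nu+1})\le3/4$. Every ordering has a critical prefix. Put
$$\rho(V)=\{\lambda:h(L_\lambda)\ge1-\beta\},\qquad \rho^+(V)=\{\lambda:h(L_\lambda)\ge1-2\beta\}.$$

**Lemma 4.7.** *If $V$ is a critical prefix of a good ordering, then $\rho(V)$ and $\rho^+(V)$ are implicants of $\Phi$.*

*Proof.* By Lemma 4.6(i), $h(B_j)\ge\beta$ implies $h(B_{j+1})>1-\beta$. Since $V$ is critical, it follows that $h(B_j)<\beta$ for $j\le3\nu$ and $h(B_j)\ge\beta$ for $j>3\nu$.

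The first fact and Lemma 4.6(ii) show that $\rho^+(V)$ has no complementary pair. The second fact and Lemma 4.6(i) show that every clause has an occurrence layer with $h>(1-\beta)/3>\beta$. One more use of Lemma 4.6(i) puts the literal of this occurrence into $\rho(V)$. Since $\rho(V)\subseteq\rho^+(V)$, both sets are implicants. □

## 5. Hardness of finding and converting models

We can now prove the main results. The constant $\Delta$ is the absolute constant of Section 4.1, and $C=C(\eta)$ comes from Lemma 4.5.

### 5.1. Finding a structure

**Theorem 5.1.** *Fix $\eta>0$ and $0<\varepsilon<1$. Given a Markov network of degree $\Delta$ for a distribution $\pi$ of $n$ four-valued variables, it is NP-hard to distinguish the following cases.*

*(1) $\pi\in\mathcal C(\Delta,\eta)$. In particular, $\pi$ has a generating sequence of dimension at most 8.*

*(2) Every generating sequence on $N$ of dimension at most $n^{1-\varepsilon}$ represents a distribution at distance at least $n^{-C}$ from $\pi$.*

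*Under the promise (1), it is NP-hard to find a generating sequence for $\pi$ of dimension at most $n^{1-\varepsilon}$, or even an ordering induced by one.*

*Proof.* Given $\Phi$, take $\pi=\pi_{\Phi,m}$. Since $n=O(m|\Phi|)$, we can choose $m$ polynomial in $|\Phi|$ so that
$$16\le2n^{1-\varepsilon}\le cm. \tag{5.1}$$
If $\Phi$ is satisfiable, then (1) holds by Lemmas 4.2 and 4.3.

Suppose that (2) fails. Since $n\ge m$, Lemma 4.5 shows that any sequence violating (2) induces a good ordering. By Lemma 4.7, a critical prefix of this ordering gives an implicant, so $\Phi$ is satisfiable. The implicant can be computed from the ordering and checked in polynomial time, which proves the last claim. □

**Remark 5.2.** *By Remark 3.6, the theorem remains true if oracles for conditional independence and for marginals of bounded dimension are provided. For a fixed $w\ge8$, we may also take $m=\lceil w/c\rceil$, so that $n=O(|\Phi|)$. The usual reduction of 3-SAT to our formulas has linear size. Under the Exponential Time Hypothesis [12], no algorithm with running time $2^{o(n)}$ can therefore distinguish least dimension at most 8 from least dimension greater than $w$.*

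### 5.2. Learning from samples

The reduction can generate samples of $\pi$ without knowing a good ordering. As in the work of Pitt and Valiant [18], this turns NP-hardness into hardness of learning. Independent copies amplify the error to a constant.

**Theorem 5.3.** *For every $\eta>0$ there is $\delta>0$ with the following property. Suppose that a randomized algorithm receives independent samples from an arbitrary distribution in $\mathcal C(\Delta,\eta)$ and runs in time polynomial in $n$. Suppose that, for all large $n$, it outputs with probability at least $1/2$ an ordering induced by some generating sequence on $N$ of dimension at most $n^\delta$ whose distribution is within distance $0.99$ of the sampled one. Then NP = RP.*

*The same holds if the algorithm also receives a Markov network of degree $\Delta$ for the sampled distribution.*

Tables written out in polynomial time have dimension $O(\log n)$. So the theorem covers every polynomial-time learner that outputs a compositional model or a Bayesian network with explicit tables on the observed variables.

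*Proof.* Let $m$ be the larger of $|\Phi|$ and a sufficiently large constant. Let $\Pi$ be the product of $k=m^{2C+2}$ independent copies of $\pi_{\Phi,m}$. It has $n=O(m^{2C+4})$ variables. With $\delta=1/(2C+5)$ we have $n^\delta\le cm$.

*Claim.* Let a sequence of dimension at most $cm$ represent $\kappa$, and let it induce an ordering whose restriction to every copy is bad. Then $\|\Pi-\kappa\|\ge1-3e^{-m/64}$.

Write $\kappa$ as in Observation 2.1. In copy $i$, choose the variable $a_i$ from Lemma 4.5. Draw an arc from $i$ to $j\ne i$ if $a_i$ has a parent in copy $j$. All out-degrees are less than $m$, so the underlying graph can be coloured with $2m$ colours. It thus has an independent set $I$ with $|I|\ge k/(2m)$.

Let $P_i$ and $P'_i$ be the conditional distributions of $a_i$ given its predecessors under $\Pi$ and $\kappa$, respectively, with $P'_i=\kappa_{a_i}$. Put $D_i=\|P_i-P'_i\|$ and $u=m^{-C}$. Condition, under $\Pi$, on all copies outside $I$. Then $D_i$, for $i\in I$, is a function of copy $i$ alone. These variables are therefore independent, and each has mean at least $u$ by Lemma 4.5. Hoeffding's inequality gives
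$$\Pi\Bigl(\sum_{i\in I}D_i\le u|I|/2\Bigr)\le e^{-u^2|I|/2}.$$

Let $A_i$ be the set of values on which $P_i$ exceeds $P'_i$. It depends only on the predecessors of $a_i$. Put
$$T=\sum_{i\in I}\bigl(\mathbf 1[x_{a_i}\in A_i]-P'_i(A_i)\bigr).$$
Take the terms in the order of the variables $a_i$. Under $\kappa$, $T$ is a sum of martingale differences bounded by 1. Under $\Pi$, the same is true of $T-\sum_{i\in I}D_i$. By Azuma's inequality, the event $T\ge u|I|/4$ has probability at most $e^{-u^2|I|/32}$ under $\kappa$, and at least $1-2e^{-u^2|I|/32}$ under $\Pi$. Since $u^2|I|\ge m/2$, the claim follows.

Now run the algorithm, with its time limit, on samples of $\Pi$ generated as in Remark 3.6. Supply the factors of $\Pi$ if it requires them. Restrict the resulting ordering to each copy, take a critical prefix $V$, and compute $\rho(V)$. Accept $\Phi$ if one of these sets is an implicant.

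An unsatisfiable formula is never accepted. If $\Phi$ is satisfiable, then $\Pi\in\mathcal C(\Delta,\eta)$, and the algorithm succeeds with probability at least $1/3$, allowing for the sampling error. In that case the claim shows that some restricted ordering is good. By Lemma 4.7, $\Phi$ is accepted. □

### 5.3. Converting one model into another

Finally, we return to the equivalence problem, this time for two models of one distribution.

**Theorem 5.4.** *Fix $\eta>0$ and $0<\varepsilon<1$. Let two canonical sequences of dimension at most 8 be given for the same strictly positive distribution $\pi\in\mathcal C(\Delta,\eta)$. It is PSPACE-hard to distinguish the following cases.*

*(1) The first can be converted into the second by transpositions through canonical sequences of dimension at most 8.*

*(2) They are not joined by any finite series of generating sequences on $N$ in which every member has dimension at most $n^{1-\varepsilon}$, represents a distribution at distance less than $n^{-C}$ from $\pi$, and is $2n^{1-\varepsilon}$-close to the preceding member.*

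*Proof.* Let $\alpha,\alpha'$ be satisfying assignments of $\Phi$, and choose $m$ as in (5.1). Take the canonical sequences of $<_\alpha$ and $<_{\alpha'}$ for $\pi_{\Phi,m}$. They can be computed in polynomial time by Remark 3.6. If $\alpha$ and $\alpha'$ are connected, then (1) holds by Lemmas 4.2 and 4.3.

Conversely, suppose that a series as in (2) exists. By Lemma 4.5, all orderings induced by its members are good. To a good ordering assign the component $[\rho(V)]$, where $V$ is a critical prefix. The choice of $V$ does not matter, since prefixes are nested and so are their implicants.

Two orderings induced by the same member get the same component. Indeed, every $R_i$ has at most $cm<m/2$ elements, so some $R_1\cup\dots\cup R_i$ is a critical prefix of both.

Two good orderings that are $cm$-close also get the same component. Take a prefix $V$ of the first with exactly $\lfloor m/2\rfloor$ absent nodes in $B_{3\nu+1}$. The second has a prefix $V'$ that differs from $V$ in at most $cm<\beta m$ variables. Then $V'$ is critical, and both $\rho(V)$ and $\rho(V')$ are contained in the implicant $\rho^+(V)$.

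The component is therefore constant along the series. It is $[\alpha]$ at the beginning and $[\alpha']$ at the end, so $\alpha$ and $\alpha'$ are connected. Assertion 2.3 completes the proof. □

## Conclusions

Equivalence of structures has the efficient solution given in [14]. For the models of one particular distribution, the situation is different. A strictly positive distribution of four-valued variables may have an exact model of dimension 8, and yet it is NP-hard to find one of dimension $n^{1-\varepsilon}$. Deciding whether two such models can be reached from each other at low dimension is PSPACE-hard, which limits searches that move locally between orderings, such as [20].

Positivity, bounded degree and complete observation thus do not make the learning of directed models tractable, unless NP = RP. Some further assumption, such as faithfulness, is needed for computational reasons, even when the aim is only to fit the distribution and not to identify a graph.

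The results do not apply to learners that output Markov networks or models with auxiliary variables. We have not treated binary variables or dimensions from 3 to 7, and we have made no attempt to reduce the very large constant $\Delta$.
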